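# Limits of Adaptive Submodular Belief Metrics for Touch Based Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot can localize an object by choosing touches greedily. To obtain a guarantee for this strategy, Javdani et al. replaced information gain with Hypothesis Pruning, an adaptive submodular metric. We ask whether a better adaptive submodular metric exists. We study the identification of one of $n$ equally likely poses by unit-cost moves with deterministic outcomes. We allow any adaptive submodular metric that depends only on the surviving poses and is fixed before the object is chosen. For each one, we construct an object that two fixed touches localize, but on which greedy selection averages at least $(\frac12-o(1))\log_2 n$ touches. Hypothesis Pruning averages at most $(\frac12+o(1))\log_2 n$ whenever two fixed touches suffice, so it is optimal among these metrics, including the constant. The same optimality holds for any constant number of fixed touches. In contrast, discrete information gain needs only $O(\log\log n)$ touches. Lookahead does not remove the gap. With a fixed rule for ties, planning up to $\frac1{36}\log_2 n$ moves ahead still costs $\Omega(\log n)$ touches on an object where information gain averages at most three. Our constructions use moves with $\Theta(n)$ distinguishable contact times.

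## I. Introduction

Fine manipulation often begins with a few guarded moves, in which the hand advances until it feels contact. Each contact time rules out some poses of the object. Planning the whole sequence is expensive, so a robot typically scores each move with an uncertainty metric and executes the best one.

The usual metric, information gain, is not adaptive submodular. Javdani et al. [1] therefore designed Hypothesis Pruning (HP), which measures the probability mass removed. Adaptive submodularity gives HP a logarithmic approximation ratio and permits lazy evaluation. It is natural to hope for a metric that keeps this property while behaving more like information gain.

We show that adaptive submodularity itself prevents this. Our setting has $n$ equally likely particles, unit costs and deterministic outcomes, and the goal is to identify the true particle. A metric may be any function of the set of surviving particles, but it may not depend on the object or the available moves.

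We focus on objects that a short fixed sequence can localize, in the spirit of the three hand-designed touches in [1]. When two fixed touches suffice, the largest possible average costs are as follows. Throughout, $\log$ has base two.

| Selection rule | Average number of touches |
|---|---|
| Optimal | at most $2$ |
| Information gain | at most $2\ln\log n+3$ |
| Hypothesis Pruning | $(\frac12+o(1))\log n$ |
| Any adaptive submodular belief metric | at least $(\frac12-o(1))\log n$ |

The last row is our main result. We prove matching bounds for every constant number of fixed touches. We also prove lower bounds for planners with lookahead, and for metrics that are only approximately adaptive submodular.

The construction offers the robot two kinds of move. A *scan* identifies the pose with probability one half, and otherwise reveals little. A *decoy* reveals about two bits. A short calculation shows that HP can be made to prefer decoys. A general metric is harder to mislead, since it has exponentially many free values and may treat particles very unequally. We show that diminishing returns forces an inequality on its average over random subsets. Concentration of measure then turns that inequality into a decoy that beats almost every scan.

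## II. Related Work

Golovin and Krause [2] introduced adaptive submodularity, and the guarantee in [1] invokes their covering theorem. Nan and Saligrama [3] found a flaw in its proof. Al-Thani et al. [4] established a ratio of $4(1+\ln Q)$ for integer utilities with goal value $Q$, and Harris and Nagarajan [5] showed that $1+\ln Q$ can fail. These works analyze a given utility. We ask what the best choice of utility can achieve.

Kosaraju et al. [6] and Dasgupta [7] gave lower bounds for greedy splitting. Li et al. [8] proved a tight ratio of $\Theta(\log n/\log\mathrm{OPT})$ under a uniform prior, for the rule that minimizes the largest outcome. Their lower bound uses binary tests, on which HP and information gain agree. Ours separates information gain from a whole class of metrics. It is also independent of hardness results such as [9], since a plan with a constant number of touches can be found by exhaustive search.

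The closest results in form are lower bounds for classes of myopic policies. Golovin et al. [10] show that policies based on the posterior over equivalence classes, including information gain, can lose badly to an adaptive submodular method. Our separation, for exact identification, goes in the opposite direction. Sabato [11] bounds all greedy rules whose scores ignore the available action set, using response-dependent costs. We adopt that restriction on scores, but our costs are equal. Bach et al. [12] bound the goal values of submodular utilities for Boolean function evaluation. This limits the guarantee obtainable from a utility, whereas we bound the cost of the policy itself.

Hsiao [13] selects touches by searching several moves ahead, which motivates our result on lookahead. Our bound for information gain is the standard covering argument [14], applied to entropy as in [15]. We use concentration in the manner of the blowing-up lemma [16].

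## III. Problem Formulation

Let $\Phi$ be a set of $n$ distinct poses, called particles. The true pose is uniform on $\Phi$. A move $a$ partitions $\Phi$ into classes according to contact time. The *belief* is the set $V\subseteq\Phi$ consistent with all observations, and $a[V]$ is the partition that $a$ induces on $V$.

An *instance* is a set of moves that together distinguish all particles. It is a *$k$-touch instance* if some $k$ of its moves already do so. The cost $c(\pi)$ of a policy is the expected number of moves until $|V|=1$.

For a probability vector $q$, let $H(q)$ be its Shannon entropy and let $\gamma(q)=\sum_jq_j^2$. For a partition $P$, we define $H(P)$ and $\gamma(P)$ from the relative sizes of its classes.

### A. Belief Metrics

A *belief metric* assigns a residual uncertainty $R(V)\ge0$ to each nonempty $V\subseteq\Phi$, with $R(V)=0$ exactly when $|V|=1$. Its utility is $R(\Phi)-R(V)$. We assume neither symmetry nor efficient computability.

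Define
$$G(V)=|V|\,R(V),\qquad G(\emptyset)=0,\qquad G(P)=\sum_{B\in P}G(B).$$
The expected gain of a move is then
$$\Delta(a\mid V)=\frac{G(V)-G(a[V])}{|V|}.$$
The greedy policy $\pi_R$ chooses a move that minimizes $G(a[V])$.

### B. Adaptive Submodularity

Let $\alpha\ge1$. We consider the following property, required for all partitions $a$ of $\Phi$ and all nonempty $W\subseteq V\subseteq\Phi$.

**$\alpha$-Adaptive Submodularity:**
$$\Delta(a\mid W)\le\alpha\,\Delta(a\mid V).$$

The case $\alpha=1$ is adaptive submodularity.

The *scan* of a set $A\subseteq\Phi$ is the move that puts each particle of $A$ in its own class, and puts the rest in one *miss* class. A *pin* is the scan of a single particle. Our lower bounds use the inequality above only for pins of particles in $W$. Thus it suffices that the metric have the property on the single instance made of the $n$ pins.

## IV. Application to Touch Localization

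We first connect partitions to guarded moves. We then bound information gain and HP, and state the limits that apply to every adaptive submodular metric.

### A. Assumptions for Touch Localization

As in [1], the object stays still and the moves are fixed in advance. For any particle set, every finite family of partitions is induced by a connected polyhedron and straight moves of a point finger (Lemma 1). These moves have equal length, so their costs in [1] are equal.

Distinct contact times can be separated by any prescribed gap. Our examples therefore tolerate sensor noise bounded by less than half that gap.

### B. Information Gain

Information gain corresponds to $R(V)=\log|V|$, and its policy $\pi_{IG}$ maximizes $H(a[V])$. This is the discrete entropy of the particles. We do not analyze the Gaussian approximation implemented in [1].

**Proposition 1.** *On every $k$-touch instance with $n\ge2$,*
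$$c(\pi_{IG})\le k\ln\log n+k+1.$$

*Proof.* On any belief $V$, the outcomes of the $k$ moves have joint entropy $\log|V|$. One of them therefore has entropy at least $\frac1k\log|V|$. If $V_t$ is the belief after $t$ moves, it follows that
$$\Pr[|V_t|\ge2]\le\mathbb E\log|V_t|\le(1-1/k)^t\log n.$$
Sum over $t\ge0$, bounding the first $\lceil k\ln\log n\rceil$ probabilities by one. ∎

### C. Hypothesis Pruning

HP corresponds to $R(V)=(|V|-1)/n$, which is adaptive submodular [1], [2]. Its gain is $M(1-\gamma(a[V]))$, where $M=|V|/n$ is the remaining mass. Hence its policy $\pi_{HP}$ minimizes $\gamma(a[V])$.

Weighted Hypothesis Pruning ranks moves in the same way when its weights are truncated, as in the discretization of [1], and the noise windows of different classes are disjoint. All survivors then have equal weight. The gain is $M(1-b\,\gamma(a[V]))$, where $M$ is the remaining weighted mass and $b=\sum\omega^2/\sum\omega$ is computed over one window.

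For $k\ge2$, define
$$h_k=\inf\{H(q):\gamma(q)\le(1-1/k)^2\},$$
where $q$ ranges over finite probability vectors. We have $H(q)\ge-\log\gamma(q)$, with equality for uniform vectors. Thus $h_k>0$ and $h_2=2$.

**Theorem 1.** *Fix $k\ge2$. On every $k$-touch instance,*
$$c(\pi_{HP})\le(1+o(1))\frac{\log n}{h_k}.$$

Our main result says that no other adaptive submodular belief metric has a better bound.

**Theorem 2.** *Fix $k\ge2$ and let $n$ be sufficiently large. For every set of $n$ particles and every adaptive submodular belief metric $R$ on it, there is a $k$-touch instance with at most $n+k$ moves on which*
$$c(\pi_R)\ge(1-o(1))\frac{\log n}{h_k},$$
*however ties are broken. On the same instance, information gain makes at most $k$ moves.*

*Proof.* We build a tree of decoys from $R$, then add $k$ random scans. At every node of the tree, the metric prefers the decoy to all scans. Section VII-C gives the details for both theorems. ∎

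All $o(1)$ terms are uniform over particle sets, metrics and instances.

### D. Lookahead

A *plan* at $V$ is a decision tree of moves with depth at most $\ell$. Its *value* is the sum of $G$ over its leaves, which is $|V|$ times the expected final residual.

The *depth-$\ell$ planner* finds a plan of least value whose first move splits $V$. It executes that move and plans again. Ties between first moves are broken by an order on the partitions of $V$, fixed together with the metric.

**Theorem 3.** *Let $n$ be sufficiently large, let $R$ be an $\alpha$-adaptive submodular belief metric on $n$ particles, and put*
$$\ell_0=\left\lfloor\frac{\log n}{12\log\lceil8\alpha\rceil}\right\rfloor.$$
*For every $\ell$ with $1\le\ell\le\ell_0$, there is an instance with $O(n^2)$ moves on which the depth-$\ell$ planner has cost at least $(1-o(1))\ell_0$, while $c(\pi_{IG})\le3$.*

*Proof.* We show that any plan beginning with a scan is strictly worse than a plan made of decoys. See Section VII-D. ∎

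For $\alpha=1$, this covers every depth up to $\frac1{36}\log n$.

## V. Consequences

**Observation 1:** Every adaptive submodular belief metric has a greedy approximation ratio of at least
$$(1-o(1))\frac{\log n}{3\sqrt2-2},$$
which exceeds $0.64\ln n$ for large $n$ (Section VII-C). The average-cost ratio stated in [1] is $1+\ln(n-1)$ in our setting. A change of metric cannot improve its leading constant by more than a factor of $1.56$.

**Observation 2:** Offering more moves need not help. Suppose sensing is exact and the particles are rotations $\theta_1,\dots,\theta_n$ about one axis. Suppose also that the differences $\theta_i-\theta_j$, $i\ne j$, are distinct modulo $2\pi$, as holds almost surely for samples from a density. Then the lower bound of Theorem 2 holds for a drilled cylinder, even if *every* straight move that starts outside all hypotheses is available (Section VII-C).

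**Observation 3:** The restriction to belief metrics is necessary. Consider the residual $2^{-t}\log|V|$, where $t$ counts the moves made. Every move removes between half and all of it, so a later gain never exceeds an earlier one. This utility is adaptive submodular and ranks moves exactly as information gain does. However, its smallest positive residual can be exponentially small in the number of moves. The standard covering bound is then linear in that number.

## VI. Conclusion and Future Work

For identifying a particle on $k$-touch instances, HP has the best leading constant of any adaptive submodular belief metric. Information gain has an exponentially better bound there. Neither logarithmic lookahead of the depth in Theorem 3 nor a constant relaxation of diminishing returns avoids a logarithmic loss.

Our bounds are asymptotic, and the objects are designed against the metric. They do not predict performance on the drill and door of [1]. It remains open whether the gap occurs for objects with few faces, and whether the dependence on $\alpha$ in Theorem 3 is tight.

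## VII. Appendix

We first realize partitions geometrically. We then construct a single decoy, and finally assemble decoys into the hard instances.

A *$t$-random subset* keeps each particle independently with probability $t$. We use two standard facts.

- **Bounded differences [17].** Suppose a function of $s$ independent variables changes by at most $c$ when one variable changes. Then each one-sided deviation of at least $u$ from its mean has probability at most $\exp(-2u^2/(sc^2))$.
- **Stability of entropy.** In a partition of $s$ particles, moving one particle to another class, possibly a new one, changes the entropy by at most $\lambda(s)=(\log s+2)/s$. This holds because the increments of $x\log x$ on $\{0,\dots,s\}$ lie in $[0,\log s+2]$.

### A. Constructing the Object

**Lemma 1.** *Given distinct rigid poses $\Phi$ in $\mathbb R^3$ and finitely many partitions of $\Phi$, there are a connected polyhedron and straight point-finger moves of equal length that induce these partitions. Distinct contact times can be separated by any prescribed gap.*

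*Proof.* For a line $L$ and poses $\phi\ne\phi'$, put $g=\phi\phi'^{-1}$. The lines $\phi^{-1}(L)$ and $\phi'^{-1}(L)$ meet only if $L$ contains both $y$ and $g(y)$ for some point $y$. Such a line is determined by $y$ unless $g$ fixes $y$, and the fixed points of $g$ lie on one line. In both cases, these lines form a family of dimension at most three in the four-dimensional space of lines.

We can therefore choose a generic line $L_a$ for each partition $a$ so that all lines $\phi^{-1}(L_a)$ are pairwise disjoint. Take segments of equal length on the $L_a$ as the moves. Mark one interior point for each class of $a$, with the prescribed spacing.

Now work in the object frame. For each $a$ and $\phi$, place a small tetrahedron that the transformed segment first meets at the mark of the class of $\phi$. Make it small enough to miss all other transformed segments. Finitely many disjoint segments do not disconnect $\mathbb R^3$, so thin struts that avoid them can join the tetrahedra. ∎

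### B. Constructing a Decoy

Let $R$ be an $\alpha$-adaptive submodular belief metric. The next lemma is the only place where we use that property.

**Lemma 2.** *Let $W\subseteq\Phi$ have $s\ge1$ particles.*

*(a) If $s\ge2$ and $x\in W$, then $G(W\setminus\{x\})<G(W)$. In particular, $G$ is nondecreasing.*

*(b) A $t$-random subset $W_t$ of $W$ satisfies*
$$\mathbb E\,G(W_t)\le\alpha\left(t^2+\frac{2t}s\right)G(W).$$

*Proof.* Let $a_x$ be the pin of $x$. For $x\in U$,
$$\Delta(a_x\mid U)=\frac{G(U)-G(U\setminus\{x\})}{|U|}.$$
For (a), take $y\in W\setminus\{x\}$. Then $\alpha\Delta(a_x\mid W)\ge\Delta(a_x\mid\{x,y\})=R(\{x,y\})>0$.

For (b), order $W$ uniformly at random. Let $x$ be the first particle and $U_j$ the set of the first $j$ particles. Put
$$g_j=\mathbb E\,G(U_j),\qquad d_j=\mathbb E\,\Delta(a_x\mid U_j),\qquad S_j=j(j+1)/2.$$
The set $U_j\setminus\{x\}$ is a uniform subset of size $j-1$, so $g_j-g_{j-1}=jd_j$. Adaptive submodularity gives $d_i\le\alpha d_j$ for $i\le j$.

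Let $0<j<s$. Then $g_j/S_j$ is a weighted average of $d_1,\dots,d_j$, and $(g_s-g_j)/(S_s-S_j)$ is a weighted average of $d_{j+1},\dots,d_s$. Hence
$$g_j(S_s-S_j)\le\alpha S_j(g_s-g_j).$$
Since $\alpha\ge1$, this implies $g_j\le\alpha g_sS_j/S_s$. That bound also holds for $j=0$ and $j=s$.

Finally, average over $j\sim\mathrm{Bin}(s,t)$, using $\mathbb E[j(j+1)]=s(s-1)t^2+2st$. ∎

Part (b) controls only an average. The next lemma gives one fixed partition that beats a random scan with overwhelming probability. It isolates a few particles, which handles metrics that give some particles special importance.

**Lemma 3.** *For every $\varepsilon\in(0,1)$ there is a number $s_1(\varepsilon)$ with the following property. Let $\beta\in(0,1)$, and let $q=(q_1,\dots,q_r)$ be a probability vector with*
$$\alpha\,\gamma(q)\le(1-\varepsilon)\beta^2.$$
*Then every $U\subseteq\Phi$ of size $s\ge\max(r^4,s_1(\varepsilon))$ has a partition $P$ such that:*

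*(i) $P$ consists of at most $r$ classes together with at most $rs^{2/3}$ singletons;*

*(ii) $H(P)\le H(q)+\varepsilon$;*

*(iii) a $\beta$-random subset $C$ of $U$ satisfies $\Pr[G(C)\le G(P)]\le\delta$, where $\delta=\exp(-s^{1/3}/2)$.*

*Proof.* Since $\gamma(q)\ge1/r$, we have
$$\alpha/\beta^2\le r\le s^{1/4},\qquad \beta\ge s^{-1/8}.\tag{1}$$
These bounds make every estimate below uniform in $\alpha$, $\beta$ and $q$.

Let $P$ minimize $G$ among the partitions satisfying (i) and (ii). The trivial partition is one of them. Put $v=G(P)$. For large $s$, such a partition has fewer than $s$ classes, so $v>0$. Suppose that (iii) fails. We will find a partition of smaller value that satisfies (i) and (ii).

*Step 1: most random sets can be repaired.* For $C\subseteq U$, fix a smallest set $K(C)\subseteq C$ with $G(C\setminus K(C))\le v$. Since $G$ is nondecreasing, adding a particle to $C$ changes $|K(C)|$ by at most one.

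For a $\beta$-random $C$, the variable $|K(C)|$ is zero with probability greater than $\delta$. By bounded differences, its mean is below $s^{2/3}/2$. A second application gives
$$\Pr[|K(C)|>s^{2/3}]\le\delta.\tag{2}$$

*Step 2: place each class inside a random set.* Label the particles of $U$ independently according to $q$, giving classes $B_1,\dots,B_r$. The hypothesis implies $q_j<\beta$. Enlarge $B_j$ to $C_j$ by adding each other particle independently with probability $(\beta-q_j)/(1-q_j)$. Then $C_j$ is a $\beta$-random subset of $U$. Conditioned on $C_j$, the class $B_j$ is a $(q_j/\beta)$-random subset of it.

Let $K_j=K(C_j)$. Let $E_j$ be the event that $|K_j|\le s^{2/3}$ and $|C_j|\ge\beta s/2$. Both $K_j$ and $E_j$ are determined by $C_j$. By (1), (2) and bounded differences, $E_j$ fails with probability at most $2\delta$. On $E_j$, we have $|C_j\setminus K_j|\ge\beta s/4$ for large $s$.

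*Step 3: bound the value.* Put
$$X=\sum_j\mathbf 1_{E_j}\,G(B_j\setminus K_j).$$
For each $j$, condition on $C_j$ and apply Lemma 2(b) to $C_j\setminus K_j$. For large $s$, this gives
$$\mathbb E X\le\alpha v\sum_j\left(\frac{q_j^2}{\beta^2}+\frac{8q_j}{\beta^2s}\right)\le(1-\varepsilon+8s^{-3/4})v\le(1-\varepsilon/2)v.$$
By Markov's inequality, $X<v$ with probability at least $\varepsilon/2$.

*Step 4: bound the entropy.* By concavity, the partition $\{B_j\}$ has expected entropy at most $H(q)$. By bounded differences with $c=\lambda(s)$, its entropy exceeds $H(q)+\varepsilon/2$ with probability $o(1)$. Some $E_j$ fails with probability at most $2r\delta=o(1)$. For large $s$, there is therefore an outcome in which $X<v$, every $E_j$ holds, and $H(\{B_j\})\le H(q)+\varepsilon/2$.

In this outcome, make each particle of each $B_j\cap K_j$ a singleton. The resulting partition satisfies (i). Its entropy has risen by at most $s^{11/12}\lambda(s)\le\varepsilon/2$, so it satisfies (ii). Its value is $X<v$, a contradiction. ∎

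### C. Proving the Greedy Bounds

In this subsection $\alpha=1$.

**Lemma 4.** *Fix a positive probability vector $(p_1,\dots,p_k)$ with largest entry $p<1$. Fix $\varepsilon\in(0,1)$ and a probability vector $q$ with $\gamma(q)\le(1-\varepsilon)(1-p)^2$. For large $n$, there is a partition of $\Phi$ into sets $A_i$ of sizes $(p_i+o(1))n$, and an instance consisting of their scans and fewer than $n$ other moves, on which*
$$c(\pi_R)\ge\frac{\log n-4\log\log n}{H(q)+3\varepsilon},$$
*however ties are broken. On this instance, information gain makes at most $k$ moves.*

*Proof.* Put $T=\lceil\log^2n\rceil$, and define entropy allowances
$$\eta_t=H(q)+2\varepsilon-\varepsilon t/T,\qquad 0\le t\le T.$$

*The decoys.* We build a tree of beliefs with root $\Phi$. A node $V$ at depth $t$ is *active* if $|V|\ge\log^4n$ and $t<T$. Otherwise it is a leaf.

At an active node, let $P_V$ minimize $G$ among the partitions of $V$ with entropy at most $\eta_t$. Among the minimizers, choose one with the fewest classes. Its classes are the children of $V$. The decoy $a_V$ is obtained from $P_V$ by adding $\Phi\setminus V$ to a largest class.

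Every partition $P$ of this node satisfies
$$H(P)\le\eta_{t+1}\quad\Longrightarrow\quad G(P)>G(P_V).\tag{3}$$
Indeed, such a $P$ has a class with at least two particles, because $\eta_{t+1}<\log|V|$. Isolating one of them strictly lowers $G$ by Lemma 2(a). It raises the entropy by at most $\lambda(|V|)\le\varepsilon/T$, so the result is a candidate for $P_V$.

By (3), $P_V$ is nontrivial. Thus there are fewer than $n$ active nodes.

*Other decoys lose at $V$.* If $V'$ is a proper ancestor of $V$, or is disjoint from it, then $a_{V'}[V]$ is trivial. If $V'$ is a proper descendant, then $a_{V'}[V]$ arises from $P_{V'}$ by enlarging a largest class. Its vector of relative sizes majorizes that of $P_{V'}$, so its entropy is at most $H(P_{V'})\le\eta_{t+1}$. In every case, (3) applies.

*Scans lose at $V$.* With the tree fixed, assign each particle independently to $A_i$ with probability $p_i$. The scan of $A_i$ has value $G(V\setminus A_i)$ at $V$, and $V\setminus A_i$ is a $(1-p_i)$-random subset of $V$.

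The partition supplied by Lemma 3 has entropy at most $H(q)+\varepsilon\le\eta_t$, so its value is at least $G(P_V)$. Hence
$$\Pr[G(V\setminus A_i)\le G(P_V)]\le\exp\left(-\tfrac12\log^{4/3}n\right).$$
There are fewer than $kn$ pairs $(V,i)$. We can therefore fix sets $A_i$ of the stated sizes such that
$$G(V\setminus A_i)>G(P_V)\quad\text{for all active $V$ and all $i$}.\tag{4}$$

*The cost.* By (3) and (4), the greedy policy follows the tree until it reaches a leaf. Let $\tau$ be the depth of that leaf. Each move reveals at most $\eta_0$ bits in expectation, and a leaf above depth $T$ has fewer than $\log^4n$ particles. The chain rule gives
$$\log n\le\eta_0\,\mathbb E\tau+4\log\log n+\Pr[\tau=T]\log n.$$
The last term is at most $(\mathbb E\tau/T)\log n\le\varepsilon\,\mathbb E\tau$. This proves the lower bound.

*Information gain.* Let $V$ be a nonempty union of sets $A_i$, so $|V|=\Omega(n)$. By majorization, each decoy has entropy at most $\eta_0$ on $\Phi$. By concavity, its entropy on $V$ is at most $\eta_0n/|V|=O(1)$. A scan of any $A_i\subseteq V$ has entropy $\Omega(\log n)$. Information gain therefore chooses only new scans, and finishes within $k$ moves. ∎

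We also need a continuity property of $h_k$. Splitting every entry of a vector in proportions $1-t$ and $t$ multiplies $\gamma$ by $1-2t(1-t)$ and adds $H(t,1-t)$ to the entropy. Taking $t>0$ small gives two facts:

- Vectors with $\gamma(q)<(1-1/k)^2$ have entropies arbitrarily close to $h_k$.
- Vectors with $\gamma(q)\le(1-1/k)^2+o(1)$ have entropy at least $h_k-o(1)$.

**Proof of Theorem 1.** Let $a_1,\dots,a_k$ distinguish all particles. Consider a belief $V$ of size $s$, and put $\xi=s^{-1/(k+1)}$. Let $D_i$ be the union of the classes of $a_i[V]$ with at least $\xi s$ particles.

Each move has at most $1/\xi$ such classes, and the $k$ outcomes determine the particle. Thus $|\bigcap_iD_i|\le\xi^{-k}=\xi s$. The complements of the $D_i$ cover the rest of $V$, so some $i$ has $|D_i|/s\le1-(1-\xi)/k$. For this move,
$$\gamma(a_i[V])\le(|D_i|/s)^2+\xi\le(1-1/k)^2+2\xi.$$

HP chooses a move with no larger value of $\gamma$. Given $\varepsilon\in(0,h_k)$, its move therefore has entropy at least $h_k-\varepsilon$ whenever $s\ge s_2$, for a constant $s_2=s_2(k,\varepsilon)$. By the chain rule, the expected number of these moves is at most $\log n/(h_k-\varepsilon)$. Every later move splits the belief, so at most $s_2$ more are needed. Now let $\varepsilon\to0$. ∎

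**Proof of Theorem 2.** Apply Lemma 4 with $p_i=1/k$. Choose $q$ with $\gamma(q)<(1-1/k)^2$ and $H(q)$ arbitrarily close to $h_k$, and let $\varepsilon\to0$. Lemma 1 supplies the object. ∎

**Proof of Observation 1.** Apply Lemma 4 with $q=(\frac12,\frac12)$ and scan probabilities $(p,p,p,1-3p)$, where $\frac14<p<1-1/\sqrt2$. Greedy selection costs at least $(1-o(1))\log n$. Running the scans in order costs at most $4-6p+o(1)$. As $p$ approaches $1-1/\sqrt2$, the quantity $4-6p$ tends to $3\sqrt2-2$. ∎

**Proof of Observation 2.** Take a solid cylinder around the axis of rotation. Assign each move $a$ of Lemma 4 its own concentric circle on the top face. On that circle, drill a narrow round well at angle $-\theta_i$ for each $i$. All wells have the same radius, and the depth encodes the class of particle $i$ under $a$.

Under pose $j$, these wells appear at the angles $\theta_j-\theta_i$. Angle zero has a well in every pose, and a vertical move into it induces $a$. Every other well position is occupied in exactly one pose. Make the wells narrow enough that distinct positions do not overlap.

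A straight move cannot leave the cylinder and enter it again. If it enters no well, it induces the trivial partition. If it enters a well present in only one pose, it induces at most a pin. If it travels in a well at angle zero, its contact time depends only on the depth of that well, so it induces a coarsening of the corresponding $a$.

None of these moves changes the greedy choice at an active node $V$:

- Pins, trivial moves and coarsenings of other decoys lose by (3).
- Proper coarsenings of $P_V$ lose because $P_V$ is a minimizer with the fewest classes.
- A coarsening of a scan has a class containing $V\setminus A_i$, so it loses by (4) and Lemma 2(a). ∎

### D. Proving the Lookahead Bound

**Proof of Theorem 3.** Put $r=\lceil8\alpha\rceil$ and $J=n^{3/4}$, so that $r^{\ell_0}\le n^{1/12}$. Call a partition *weak* if at most $r$ of its classes together contain all but at most $J$ particles. Restrictions of weak partitions are weak. A weak partition of a subset extends to a weak move by adding the outside particles to a largest class.

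Consider any tree of weak moves with depth at most $\ell_0$. Following only the $r$ largest classes at each node visits at most $n^{1/12}$ internal nodes and at most $n^{1/12}$ leaves. Each internal node loses at most $J$ particles. Therefore
$$\text{all but at most $n^{5/6}$ particles lie in at most $n^{1/12}$ leaves.}\tag{5}$$

*The instance.* First run the planner with all weak moves available. Stop at beliefs with fewer than $n^{0.9}$ particles, and call the result the *reference tree*. At each internal node $V$, fix an optimal weak plan $\sigma_V$ that begins with the chosen move.

Moves that do not split their belief can be deleted from a plan, and a pin improves on the empty plan. Thus $\sigma_V$ is optimal among all weak plans, and we may assume it has fewer than $n$ moves. Let the decoys be all moves used in these plans. There are fewer than $n^2$.

Now add the scans of $m=\lceil2\log n\rceil$ independent $\frac12$-random sets $A_1,\dots,A_m$. They cover $\Phi$ with probability at least $1-1/n$. For $S\subseteq\{1,\dots,m\}$, write $A_S=\bigcup_{i\in S}A_i$.

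*Replacing several scans.* A *cell* is the intersection of an internal node of the reference tree with at most $\ell$ classes of decoys. The cells do not depend on the scans, and there are $\exp(O(\log^2n))$ of them.

Let $U$ be a cell with $|U|>J$, and let $1\le j\le\ell$. Apply Lemma 3 with $\beta=2^{-j}$, $\varepsilon=\frac12$, and $q$ uniform on $r^j$ labels. Its hypotheses hold because
$$\alpha r^{-j}\le8^{-j}\le\beta^2/2,\qquad (r^j)^4\le n^{1/3}<|U|.$$
We obtain a partition $P_{U,j}$ with at most $r^j$ classes and at most $r^jn^{2/3}\le J$ further singletons. It can be produced by $j$ weak moves, each of which isolates the singletons and reports one base-$r$ digit of the class label.

By a union bound, with probability $1-o(1)$,
$$G(P_{U,|S|})<G(U\setminus A_S)\tag{6}$$
for every cell with $|U|>J$ and every $S$ with $1\le|S|\le\ell$. For a cell with $|U|\le J$, let $P_{U,j}$ consist of singletons. It takes one weak move and has value zero.

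Put $t_1=\lfloor\frac15\log n\rfloor$. Bounded differences and a union bound also show that, with probability $1-o(1)$,
$$0.9\,n2^{-|S|}\le|\Phi\setminus A_S|\le1.1\,n2^{-|S|}\qquad\text{whenever }|S|\le t_1.\tag{7}$$
Fix scans that cover $\Phi$ and satisfy (6) and (7).

*The planner follows the reference tree.* Let $\sigma$ be any plan in this instance at an internal node $V$. Give every move a branch for each of its classes, stopping on branches with empty belief. Delete each scan and put its miss branch in its place. What remains is a tree of decoys whose leaves are cells partitioning $V$.

For a leaf $U$, let $S(U)$ be the set of scans deleted from its path. The leaf has depth at most $\ell-|S(U)|$. Particles identified by scans contribute zero, so
$$\operatorname{value}(\sigma)=\sum_UG(U\setminus A_{S(U)}).$$

At each leaf with $S(U)\ne\emptyset$, append the weak moves that produce $P_{U,|S(U)|}$. This gives a weak plan $\sigma'$ of depth at most $\ell$. By (6),
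$$\operatorname{value}(\sigma_V)\le\operatorname{value}(\sigma')\le\operatorname{value}(\sigma).$$
Since $\sigma_V$ is available in our instance, it is optimal there.

Suppose $\sigma$ begins with a scan. Then every $S(U)$ is nonempty. By (5), some leaf has at least $(n^{0.9}-n^{5/6})/n^{1/12}>J$ particles. The second inequality is therefore strict, so $\sigma$ is not optimal.

Suppose instead that $\sigma$ is optimal and begins with a decoy. Then $\sigma'$ is an optimal weak plan with the same first move.

The optimal first moves in our instance thus form a subset of those in the reference run, and they include the move chosen there. The fixed order selects the same partition again.

*The cost of the planner.* Truncate the reference tree at depth $\ell_0$. By (5), at most $n^{5/6}+n^{1/12}n^{0.9}=o(n)$ particles lie in leaves smaller than $n^{0.9}$. Every other particle receives at least $\ell_0$ touches. The cost is at least $(1-o(1))\ell_0$.

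*The cost of information gain.* Consider a belief $V=\Phi\setminus A_S$ with $|S|<t_1$. By (7), $|V|\ge n^{0.8}$, and each unused scan identifies more than a third of $V$. Its entropy therefore exceeds $\frac14\log n$. A weak move has entropy at most
$$\log(r+1)+\frac{J}{|V|}\log n\le\tfrac1{12}\log n+2.$$

Information gain thus uses new scans for its first $t_1$ moves, unless it finishes sooner. By (7), these moves cost at most $\sum_{t\ge0}1.1\cdot2^{-t}=2.2$ in expectation. It continues with probability $O(n^{-1/5})$. In that case, Proposition 1 with $k=m$ bounds the expected remaining cost by $O(\log n\log\log n)$. The total is at most $2.2+o(1)$, which is below $3$ for large $n$. ∎
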